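# Limits of learning Sat-$k$-DNF formulas by reduction to automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Sat-$k$-DNF formulas are learned with membership queries by reducing them to $k$-ambiguous automata, and these in turn to multiplicity automata. We prove unconditional lower bounds for both targets. The bounds hold for every encoding of the instances over a fixed finite alphabet, provided that each query about the automaton is answered by a constant or by one query about the formula. For fixed $k$ and $\varepsilon>0$, and over every field, some Sat-$k$-DNF with at most $s$ terms on $\lceil s^{\varepsilon}\rceil$ variables requires multiplicity automata with $s^{k-\varepsilon}$ states. So the exponent $k$ is optimal. For fixed $k$, Sat-$(k+1)$-DNF formulas do not reduce to $k$-ambiguous automata of polynomial size. Finally, $\Theta(\log n/\log\log n)$ reversals are necessary and sufficient to reduce decision trees with $n$ leaves and $n$ variables to deterministic two-way automata of polynomial size.

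## 1 Introduction

Several classes of boolean functions have been learned by representing them as automata. Bergadano, Catalano and Varricchio [6] did this for Sat-$k$-DNF, the DNF formulas in which no assignment satisfies more than $k$ terms. They turn such a formula into a $k$-ambiguous automaton, and then into a multiplicity automaton, to which the algorithm of [7] applies. The final size is polynomial, with an exponent that grows with $k$. They also treat decision trees and two-way automata with a bounded number of reversals.

Some limits of these representations are known. Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio [5] proved that DNF, and Sat-$k$-DNF for unbounded $k$, need multiplicity automata of superpolynomial size. Göös, Kiefer and Yuan [8] proved that a disjunction of two Sat-1-DNF formulas of size $n$ may need unambiguous automata of size $n^{\tilde\Omega(\log n)}$. Size hierarchies are known for polynomial ambiguity [11] and for reversals [12].

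In all these lower bounds the automaton reads the instance itself, at most with its variables reordered. A reduction is free to encode the instance in another way, and this can save an exponential factor. For example, small boolean formulas may need exponentially large nondeterministic automata. Yet Angluin and Kharitonov [4] reduce boolean formulas to nondeterministic automata of polynomial size, preserving membership queries. The known bounds therefore leave open whether a better encoding improves the results of [6].

We settle this question for the reductions of [4], which include those used in [6]. The following statements hold for every encoding over a fixed finite alphabet, whatever its length and its computational cost.

1. For fixed $k$ and $\varepsilon>0$, Sat-$k$-DNF formulas with $s$ terms on $n\ge s^\varepsilon$ variables need multiplicity automata with $s^{k-\varepsilon}$ states, over any field (Theorem 1). The identity encoding achieves $(n+1)s^k$. For infinitely many $n$, general DNF formulas with $O(n)$ terms need $2^{\Omega(n)}$ states (Theorem 2).
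2. For fixed $k$, Sat-$(k+1)$-DNF formulas with $n$ terms and $n$ variables need $k$-ambiguous automata with $n^{\Omega(\log n/(\log\log n)^2)}$ states (Theorem 5).
3. Deterministic two-way automata of polynomial size need $\Omega(\log n/\log\log n)$ reversals for decision trees with $n$ leaves and $n$ variables. The identity encoding achieves this order (Theorem 6).

The last two results come from a general fact (Theorem 3). If the encoded literals have low communication complexity, then the encoding contains a large copy of the identity encoding, with one set of variables controlled by a prefix and another by a suffix.

Our bounds concern the size of the automata that a reduction produces. They do not apply to arbitrary learning algorithms, nor to reductions that combine several queries to answer one.

## 2 Preliminaries

Throughout, $A$ is a fixed finite alphabet with at least two letters, and constants may depend on $|A|$. Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. We identify a language with its characteristic function.

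Let $K$ be a field. A *$K$-automaton*, or multiplicity automaton, with $r$ states consists of a row vector, a column vector and one $r\times r$ matrix for each letter. Its value on a word is the product of the row vector, the matrices of the letters and the column vector.

The *rank* of a map $S:A^*\to K$ is the rank of the matrix $(S(uv))_{u,v\in A^*}$. A $K$-automaton with $r$ states computes a map of rank at most $r$. Rank is subadditive under sums and submultiplicative under Hadamard (pointwise) products.

A nondeterministic automaton is *$k$-ambiguous* if no word has more than $k$ accepting paths. A deterministic two-way automaton (2DFA, with endmarkers) is *$k$-reversal-bounded* if its head changes direction at most $k$ times on every input.

A term on $n$ variables has a deterministic automaton with $n+1$ states. Hence a Sat-$k$-DNF $\varphi=T_1\vee\dots\vee T_s$ has a $k$-ambiguous automaton with $(n+1)s$ states [6]. By inclusion-exclusion,

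$$\varphi=\sum_{1\le |I|\le k}(-1)^{|I|+1}\prod_{i\in I}T_i .$$

So $\varphi$ also has a $K$-automaton with at most $(n+1)s^k$ states.

A *rectangle* is a set of the form $U\times V$. The *communication complexity* of a language $L$ is the number of bits that two players, holding $u$ and $v$, must exchange in a deterministic protocol to decide whether $uv\in L$. A protocol with $\kappa$ bits partitions $A^*\times A^*$ into at most $2^\kappa$ rectangles, on each of which the answer is constant.

## 3 PAC reducibility

Prediction-preserving reductions are due to Pitt and Warmuth [16], and were extended to membership queries in [4]. Fix the number $n$ of variables and a bound on the size of the source concepts. A reduction to a class of automata then has three parts:

- a map $G$ that encodes assignments as words;
- for each concept $f$, an automaton of polynomial size whose value on $G(x)$ is $f(x)$;
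- a map $h$, independent of $f$, that answers each query about this automaton by "no", by "yes", or by naming an assignment on which to query $f$.

We use only the following consequence of this definition.

**Definition 1** A *decoding* on $n$ variables is a map $h:A^*\to\{0,1\}^n\cup\{\bot,\top\}$ whose range contains $\{0,1\}^n$. The *image* of $f:\{0,1\}^n\to\{0,1\}$ is the language $f^h$ given by $f^h(y)=f(h(y))$, where $f(\bot)=0$ and $f(\top)=1$.

Suppose that the source class contains all literals. Then $h(G(x))=x$, because the literals separate $x$ from every other assignment and from $\bot,\top$. So $h$ is a decoding, and the automaton associated with $f$ computes $f^h$. A lower bound for all decodings is therefore a lower bound for all reductions.

Write $u\prec u'$ if $u$ is shorter than $u'$, or has the same length and is lexicographically smaller. Then $u\prec u'$ implies $uv\prec u'v$. The next lemma finds a triangular pattern in any map on words.

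**Lemma 1** *Let $e$ be a partial map from $A^*$ onto a finite set $\mathcal C$, and let $W\ge1$ be an integer. There are words $u_1\prec\dots\prec u_R$, with $R\ge(|\mathcal C|-W)/(|A|W)$, and sets $Q_1,\dots,Q_R$ of $W$ words each, such that:*

1. *for each $i$, the values $e(u_iv)$, $v\in Q_i$, are defined and distinct;*
2. *if $i<j$ and $v\in Q_j$, then $e(u_iv)$ is undefined or differs from $e(u_jv)$.*

*Proof.* For each element of $\mathcal C$ mark its $\prec$-least preimage. While at least $W$ marked words remain, choose a longest word $u$ that is a prefix of at least $W$ of them. It is a prefix of at most $1+|A|(W-1)\le|A|W$ of them. Record $u$ and $W$ of the corresponding suffixes, and unmark all words with prefix $u$.

No word is recorded twice, and fewer than $W$ marked words remain at the end. This gives the bound on $R$. List the recorded words in increasing order. Both properties hold because every $u_jv$ with $v\in Q_j$ is a least preimage. ∎

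## 4 Multiplicity automata

We first prove a rank bound for codes, and then express a suitable code by Sat-$k$-DNF formulas.

Let $\Lambda$ be a finite set. Call the sets $\{b\}\times\Lambda$, for $b\in[B]$, *blocks*. We regard a string in $\Lambda^B$ as a subset of $[B]\times\Lambda$ with one element in each block. Let $\mathcal C\subseteq\Lambda^B$ be a nonempty code in which distinct codewords share at most $B/40$ elements.

Suppose that some words $y\in A^*$ are assigned a set $Z(y)\subseteq[B]\times\Lambda$ that meets every block. Some of these words are called *valid*. We assume that $Z(y)\in\mathcal C$ for every valid $y$, and that every codeword arises in this way. For $\Gamma\subseteq[B]\times\Lambda$ define the languages

$$X_\Gamma=\{y: Z(y)\text{ is defined and }Z(y)\subseteq\Gamma\},\qquad Y_\Gamma=\{y\in X_\Gamma: y\text{ is valid}\}.$$

**Lemma 2** *There is $W_0$, depending only on $|A|$, such that the following holds for every integer $W\ge W_0$ and every field. Either some $X_\Gamma$ has rank at least $W^{1/9}$, or some $Y_\Gamma$ has rank at least $|\mathcal C|/W^3$.*

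*Proof.* We may assume $|\mathcal C|>W^3$, since some $Y_\Gamma$ is nonempty. Apply Lemma 1, with parameter $3W$, to the restriction of $Z$ to valid words. We obtain $R\ge|\mathcal C|/(6|A|W)$ words $u_i$ and sets $Q_i$. Let $P=\{u_1,\dots,u_R\}$ and $Q=\bigcup_iQ_i$.

Consider the following finite game. A guesser chooses maps $g_1:P\to\mathcal C$ and $g_2:Q\to\mathcal C$. The opponent chooses $(u,v)\in P\times Q$ with $uv$ valid. The guesser wins if $Z(uv)\in\{g_1(u),g_2(v)\}$. By the minimax theorem, one of the two cases below holds.

In both cases we put each element in $\Gamma$ independently with probability $\delta^{1/B}$, for a suitable $\delta$. A set *survives* if it is contained in $\Gamma$. A codeword survives with probability $\delta$.

*Case 1: some random choice of $(g_1,g_2)$ wins against every pair with probability at least $1/W$.*

Let $L_1(u)$ be the set of codewords $x$ with $\Pr[g_1(u)=x]\ge1/(2W)$, and define $L_2(v)$ in the same way from $g_2$. These lists have at most $2W$ members. Moreover,

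$$Z(uv)\in L_1(u)\cup L_2(v)\quad\text{whenever }(u,v)\in P\times Q\text{ and }uv\text{ is valid}.\tag{1}$$

Since $|Q_i|=3W$, we can choose $v_i\in Q_i$ such that $x_i=Z(u_iv_i)$ is not in $L_1(u_i)$.

Take $\delta=W^{-3/2}$. Call $i$ *good* if $x_i$ survives and no other member of $L_1(u_i)\cup L_2(v_i)$ survives. Given that $x_i$ survives, any other codeword survives with probability at most $\delta^{39/40}$. So $i$ is good with probability at least $\delta(1-4W\delta^{39/40})\ge\delta/2$. Fix $\Gamma$ with at least $R\delta/2\ge|\mathcal C|/W^3$ good indices.

If $i$ is good, then $Y_\Gamma(u_iv_i)=1$. Suppose that $i<j$ are good and $Y_\Gamma(u_iv_j)=1$. No member of $L_1(u_i)$ survives, and no member of $L_2(v_j)$ other than $x_j$ survives. By (1), $Z(u_iv_j)=x_j$, contrary to Lemma 1. So the good indices give a triangular submatrix with unit diagonal.

*Case 2: there is a distribution on the opponent's pairs against which every $(g_1,g_2)$ wins with probability at most $1/W$.*

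Whenever $Z(y)$ is defined, fix a subset $t(y)\subseteq Z(y)$ with one element in each block. Call a codeword *close* to $t(y)$ if they share more than $B/4$ elements. At most four codewords are close to $t(y)$. Indeed, five would cover more than $5B/4-10B/40=B$ of its elements.

Draw $T=\lfloor\sqrt W/3\rfloor$ independent pairs $(u'_i,v'_i)$ from the distribution, and put $x_i=Z(u'_iv'_i)$. Fix $i\ne j$ and condition on the $j$-th pair. The codewords close to $t(u'_iv'_j)$, if this set is defined, are then listed by four functions of $u'_i$. So $x_i$ is one of them with probability at most $4/W$. By conditioning on the $i$-th pair, we get the same bound for $x_j$. Also, $x_i=x_j$ with probability at most $1/W$.

Since $9T(T-1)/W<1$, we can fix the pairs so that none of these events occurs. Whenever $i\neq j$ and $Z(u'_iv'_j)$ is defined, we then have

$$|x_i\cup x_j\cup Z(u'_iv'_j)|\ge 2B-B/40+B/2\ge 2.4B .$$

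Take $\delta=T^{-3/4}$. The expected number of indices $i$ for which $x_i$ survives is $T^{1/4}$. The expected number of pairs $i\ne j$ for which $x_i$, $x_j$ and $Z(u'_iv'_j)$ all survive is at most $T^2\delta^{2.4}=T^{1/5}$. Delete one index from each such pair. For some $\Gamma$, at least $T^{1/4}-T^{1/5}\ge W^{1/9}$ surviving indices remain. On them the matrix $(X_\Gamma(u'_iv'_j))$ is the identity. ∎

We now build the formulas. Fix $k\ge1$ and integers $\ell>27$ and $D\ge1$, to be chosen later. Let $B=40D$, let $p>B$ be a prime, and let $\Lambda=\mathbb Z_p^{k\ell}$. The prime $p$ is unrelated to the field $K$.

For polynomials $f_1,\dots,f_{k\ell}$ over $\mathbb Z_p$ of degree less than $D$, form the codeword whose $b$-th symbol is

$$(f_1(b),\dots,f_{k\ell}(b)),\qquad b\in[B].$$

There are $p^{Dk\ell}$ codewords, and two of them share fewer than $D=B/40$ elements.

We use one variable $z_{b,\lambda}$ for each $(b,\lambda)\in[B]\times\Lambda$. For each $i\in[k\ell]$ we also use $\lceil D\log p\rceil$ variables, which name a polynomial $f_i$ through a fixed surjection. This makes $O(p^{k\ell})$ variables. Any further variables are ignored.

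Let $\mathcal T_i$ be the following decision tree. It first reads the name of $f_i$. It then reads, one after another, the variables $z_{b,\lambda}$ with $\lambda_i\ne f_i(b)$. It accepts as soon as one of them is 1, and rejects if none is. Its accepting paths form a Sat-1-DNF with at most $2Bp^{D+k\ell}$ terms.

Divide the trees into $\ell$ groups of $k$, and let $\varphi_1,\dots,\varphi_\ell$ be the disjunctions of the groups. Each $\varphi_a$ is a Sat-$k$-DNF with at most $2kBp^{D+k\ell}$ terms. Given a large $s$, let $p$ be the largest prime for which this number is at most $s$. By Bertrand's postulate, $p=\Theta(s^{1/(D+k\ell)})$.

Let $h$ be a decoding under which every Sat-$k$-DNF with at most $s$ terms has an image of rank at most $r$. If $h(y)$ is an assignment, consider the set of pairs $(b,\lambda)$ for which it makes $z_{b,\lambda}$ true. Let $Z(y)$ be this set if it meets every block, and leave $Z(y)$ undefined in all other cases.

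Call $y$ valid if $Z(y)$ is defined and all the $\varphi_a$ reject $h(y)$. In this case $Z(y)$ is the codeword of the named polynomials. Every codeword arises, because the range of $h$ contains every assignment.

For $S\subseteq[B]$, let $T_{\Gamma,S}$ be the term requiring $z_{b,\lambda}=0$ whenever $(b,\lambda)\notin\Gamma$ or $b\in S$. Then

$$X_\Gamma=\sum_{S\subseteq[B]}(-1)^{|S|}\,T_{\Gamma,S}^{\,h},\qquad Y_\Gamma=X_\Gamma\cdot\prod_{a=1}^{\ell}(1-\varphi_a^h).$$

When $h(y)$ is an assignment, the first identity is inclusion-exclusion over the empty blocks. When $h(y)\in\{\bot,\top\}$, both of its sides are zero. It follows that $X_\Gamma$ has rank at most $2^Br$, and $Y_\Gamma$ has rank at most $2^B(r+1)^{\ell+1}$.

Lemma 2 with $W=p^{9Dk}$ now gives

$$2^Br\ge p^{Dk}\qquad\text{or}\qquad 2^B(r+1)^{\ell+1}\ge p^{Dk(\ell-27)} .$$

In either case $r=\Omega(s^{\theta})$, where

$$\theta=k\cdot\frac{\ell-27}{\ell+1}\cdot\frac{D}{D+k\ell}.$$

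The number of variables used is $O(s^{k\ell/(D+k\ell)})$. Given $\varepsilon>0$, choose first $\ell$ and then $D$ so large that $\theta>k-\varepsilon$ and $k\ell/(D+k\ell)<\varepsilon$. This yields our main result.

**Theorem 1** *Fix $k\ge1$ and $\varepsilon>0$. Let $s$ be sufficiently large and let $n\ge s^\varepsilon$. For every field $K$ and every decoding $h$ on $n$ variables, there is a Sat-$k$-DNF $\varphi$ with at most $s$ terms such that every $K$-automaton for $\varphi^h$ has at least $s^{k-\varepsilon}$ states.*

In particular, if $k(n)\to\infty$, however slowly, then Sat-$k(n)$-DNF has no reduction to multiplicity automata in the sense of Section 3.

For general DNF the same lemma gives an exponential bound. Take binary codes of length $B$, for infinitely many $B$, that have constant positive rate and relative distance and are defined by $O(B)$ parity checks of bounded size [17]. Amplify the distance as in [3]: the new $b$-th symbol lists the bits at the neighbours of $b$ in an expander of bounded degree. This gives a code $\mathcal C\subseteq\Lambda^B$ with $\Lambda$ fixed, $|\mathcal C|=2^{\Omega(B)}$ and relative distance at least $39/40$. It is defined by $O(B)$ constraints of bounded size, namely the parity checks and the equalities between copies of a bit.

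Use only the $n=B|\Lambda|$ variables $z_{b,\lambda}$. Let $Z(y)$ be defined, and $y$ valid, exactly when $h(y)$ is the indicator of a codeword, and let $Z(y)$ be that codeword. The condition "the assignment is not a codeword contained in $\Gamma$" is a DNF $\psi_\Gamma$ with $O(n)$ terms of bounded length. We have $X_\Gamma=Y_\Gamma=1^h-\psi_\Gamma^h$. Lemma 2 with $W=\lfloor|\mathcal C|^{1/4}\rfloor$ gives the following.

**Theorem 2** *For infinitely many $n$, every field $K$ and every decoding $h$ on $n$ variables, some DNF $\psi$ with $O(n)$ terms of bounded length has an image $\psi^h$ that requires $K$-automata with $2^{\Omega(n)}$ states.*

## 5 Splitting the variables

Rank does not distinguish one constant ambiguity from another by more than a polynomial. To do so, we show that a decoding with simple literals contains the identity decoding on many variables.

Let $h$ be a decoding on $n$ variables. Suppose that the image of each of the $2n$ literals has communication complexity at most the integer $\kappa$. Put

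$$c=4\kappa+\lceil\log n\rceil+2 .$$

The images of $x_i$ and $\bar x_i$ differ on a word $y$ exactly when $h(y)$ is an assignment. Hence their two protocols partition the set $\{(u,v):h(uv)\in\{0,1\}^n\}$ into at most $4^\kappa$ rectangles, on each of which the $i$-th bit of $h(uv)$ is constant. Call these rectangles the *cells* of $i$, and call that constant the *value* of the cell.

A *switch* is a pair of cells of the same variable, one of value 0 and one of value 1. There are at most $M=n16^\kappa$ switches, and $4M\le2^c$.

A set $E$ of pairs $(u,v)$ *shatters* a set of switches if, for every choice of one cell from each switch, some member of $E$ lies in all the chosen cells. Shattered switches necessarily belong to distinct variables. The next lemma adapts a counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler [2].

**Lemma 3** *Let $d\ge1$ be an integer. If the values $h(uv)$, $(u,v)\in E$, are distinct assignments and $|E|\ge2^{dc^2}$, then $E$ shatters a set of $d$ switches.*

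*Proof.* We show by induction on $j$ that if $|E|\ge2^{cj}$, then $E$ shatters at least $2^j$ sets. For $j=0$ it shatters the empty set.

For $j\ge1$, form at least $|E|/4$ disjoint couples of members of $E$. The two members of a couple differ in some variable, so they lie in the two cells of a switch. One switch serves at least $|E|/(4M)\ge2^{c(j-1)}$ couples. Let $E_0$ and $E_1$ be the parts of $E$ in its two cells.

Each part shatters at least $2^{j-1}$ sets, none of which contains this switch. A set shattered by either part is shattered by $E$. If it is shattered by both, then $E$ also shatters its union with the switch. So $E$ shatters at least $2^j$ sets.

Take $j=dc$. At most $(M+1)^{d-1}<2^{dc}$ sets have fewer than $d$ switches, and subsets of shattered sets are shattered. ∎

We also need a standard fact about interpolation.

**Lemma 4** *Every real function on a set of $S\ge1$ points of $\{0,1\}^n$ agrees there with a polynomial of degree at most $\log S$.*

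*Proof.* For $S>1$, choose a literal that is true on at least one and at most $S/2$ of the points. Interpolate on the other points by induction. Then correct the remaining values by adding the literal times a polynomial of degree at most $\log(S/2)$. ∎

Let $n$ be large, and put

$$t=\lfloor n/(6c^3)\rfloor,\qquad t'=2ct .$$

Assume $t\ge1$. Apply Lemma 1 to $h$, viewed as a partial map onto $\{0,1\}^n$, with $W=\lceil2^{n/3}\rceil$. We get at least $2^{n/3}$ words $u$, each with a set $Q_u$ of $W$ suffixes.

*Variables controlled by the suffix.* Since $t'c^2\le n/3$, each set $\{u\}\times Q_u$ shatters $t'$ switches. There are at most $2^{ct'}\le2^{n/6}$ sets of $t'$ switches. So one such set $\sigma$ is shattered for all $u$ in a set $P$ with $|P|\ge2^{n/6}$. Every word of $P$ lies in the left side of both cells of every switch of $\sigma$.

Let $J'$ be the set of variables of $\sigma$. For $u\in P$ and $\beta\in\{0,1\}^{J'}$, choose $v(u,\beta)\in Q_u$ in the right sides of the cells selected by $\beta$. Since cells are rectangles,

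$$h(u'\,v(u,\beta))\text{ is an assignment equal to }\beta\text{ on }J',\quad\text{for all }u,u'\in P.\tag{2}$$

*Variables controlled by the prefix.* Fix $\beta$. For $u\in P$ let $H_u=\{h(u'v(u,\beta)):u'\in P\}$, and let $S=\max_u|H_u|$. By Lemma 4, there is a polynomial $g_u$ of degree at most $\log S$ that is 1 at $h(u\,v(u,\beta))$ and 0 on the rest of $H_u$. By Lemma 1, the real matrix

$$\big(g_u(h(u'v(u,\beta)))\big)_{u',u\in P}$$

is triangular with unit diagonal. So its rank is $|P|$.

On the other hand, fix $v=v(u,\beta)$. As a function of $u'$, the $i$-th bit of $h(u'v)$ is the sum of the indicators of $U$ over the cells $U\times V$ of $i$ with value 1 and $v\in V$. So every column of the matrix is a linear combination of products of at most $\log S$ indicators, taken from one fixed list of at most $M$. Therefore

$$2^{n/6}\le|P|\le(M+1)^{\log S}\le 2^{c\log S}.$$

This gives $\log S\ge n/(6c)\ge tc^2$. Let $v_\beta=v(u,\beta)$ for some $u$ with $|H_u|=S$. By Lemma 3, $P\times\{v_\beta\}$ shatters a set $\sigma_\beta$ of $t$ switches.

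*Combining the two.* There are at most $2^{ct}$ choices for $\sigma_\beta$. So one set $\sigma^*$ equals $\sigma_\beta$ for all $\beta$ in a set $\mathcal B\subseteq\{0,1\}^{J'}$ of size at least $2^{t'-ct}=2^{ct}>(n+1)^{t-1}$. By the Sauer-Shelah lemma, there is $J\subseteq J'$ of size $t$ on which the members of $\mathcal B$ realize all $2^t$ patterns.

Let $I$ be the set of variables of $\sigma^*$. For $\alpha\in\{0,1\}^I$, choose $u_\alpha\in P$ in the left sides of the cells selected by $\alpha$. Every $v_\beta$ with $\beta\in\mathcal B$ lies in the right side of both cells of every switch of $\sigma^*$. So $h(u_\alpha v_\beta)$ equals $\alpha$ on $I$, and by (2) it equals $\beta$ on $J$. The two patterns vary independently, so $I$ and $J$ are disjoint. Keeping one $\beta$ for each pattern on $J$, we obtain the following.

**Theorem 3** *Let $n$ be sufficiently large. Let $h$ be a decoding on $n$ variables under which the image of every literal has communication complexity at most $\kappa$. Suppose that*

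$$t=\Big\lfloor \frac{n}{6(4\kappa+\lceil\log n\rceil+2)^3}\Big\rfloor\ge1 .$$

*Then there are disjoint sets $I,J$ of $t$ variables, and words $u_\alpha$ and $v_\beta$ for $\alpha\in\{0,1\}^I$ and $\beta\in\{0,1\}^J$, such that every $h(u_\alpha v_\beta)$ is an assignment equal to $\alpha$ on $I$ and to $\beta$ on $J$.*

Thus any function $F(\alpha,\beta)$ with at most $t$ variables on each side can be placed on $I\cup J$ so that $F^h(u_\alpha v_\beta)=F(\alpha,\beta)$.

## 6 $k$-ambiguous automata

A *$k$-cover* of a function $F(\alpha,\beta)$ is a family of rectangles with union $F^{-1}(1)$ in which no point is covered more than $k$ times. A $k$-ambiguous automaton with $r$ states gives a $k$-cover of size $r$ of the pairs $(u,v)$ for which it accepts $uv$. The rectangle of a state consists of the words that reach it, times the words accepted from it.

We construct a Sat-$(k+1)$-DNF with no small $k$-cover. The plan is to take a disjunction of copies of a Sat-1-DNF and compose it with inner products, as in [8] for $k=1$. Our Sat-1-DNF borrows the pointers of [10] and the cheat sheets of [1].

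Let $m$ be large, and let $H$ be the power of two with $m\log m\le H<2m\log m$. The variables form a grid of $m$ columns of height $H$, together with one *record* for each triple $a$ (set of three columns). The record of $a$ contains a flag bit and, for each column outside $a$, a pointer of $\log H$ bits into that column.

Let $g=1$ if there is a triple $a$ such that:

- the three columns of $a$ are zero;
- the flag of $a$ is 1;
- every pointer of $a$ points to a 1.

Write one term for each triple and each value of its pointers. Two terms of the same triple conflict in a pointer. Terms of different triples $a,a'$ conflict in a column of $a'\setminus a$. So $g$ is a Sat-1-DNF with $2^{O(m\log m)}$ terms of length $O(m\log m)$, on $m^{O(1)}$ variables.

For a measure $\mu$ and a term $C$, let $\mu(C)$ be the mass of the assignments satisfying $C$.

**Lemma 5** *Fix an integer $T\ge6$. Let $m$ be sufficiently large and let $d=\lfloor m(H-1)/(16T)\rfloor$. There are probability distributions $\mu_0$ on $g^{-1}(0)$ and $\mu_1$ on $g^{-1}(1)$, and a nonnegative measure $\tau$ of total mass $19/T$, such that every term $C$ of length at most $d$ satisfies*

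$$\mu_0(C)\le\mu_1(C)+\tau(C).$$

*Proof.* For a set $a$ of columns define a distribution $\rho_a$ as follows. All records and all columns of $a$ are zero. Every other column independently has a single 1, in a uniform position. We use four distributions.

- $\mu_0$ is the average of $\rho_a$ over all triples $a$.
- $\mu_1$ is sampled like $\mu_0$, and then the record of $a$ receives flag 1 and the pointers to the ones.
- $\omega$ is sampled like $\mu_0$, except that each column outside $a$ independently, with probability $1/2$, has two ones in a uniform pair of positions.
- $\pi$ is the average of $\rho_e$ over all sets $e$ of $T$ columns.

Put $\tau=(\omega+18\pi)/T$. We may assume $\mu_0(C)>0$. Then $C$ has no positive literal in the records, and at most one in each column. Let $S$ be the set of columns in which it has one.

*Case 1: $|S|\ge m/(4T)$.* Fix a triple $a$ with $\rho_a(C)>0$, so that $a\cap S=\emptyset$. Consider a column outside $a$ in which $C$ has $w(H-1)$ negative literals. We have $0\le w\le1$.

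Replacing a single 1 by two multiplies the probability that this column satisfies its literals by $2(1-w)$ if the column is in $S$, and by $1-w$ otherwise. For the mixture used in $\omega$, the factors are $3/2-w$ and $1-w/2$. By convexity $3^{-w}\le1-2w/3$, so these factors are at least $\frac32\cdot3^{-w}$ and $3^{-w}$, respectively. Multiplying over the columns and averaging over $a$, we get, for large $m$,

$$\omega(C)\ge(3/2)^{|S|}\,3^{-d/(H-1)}\mu_0(C)\ge\big(\tfrac32\cdot3^{-1/4}\big)^{m/(4T)}\mu_0(C)\ge T\mu_0(C).$$

*Case 2: $|S|<m/(4T)$.* Call a triple *touched* if $C$ mentions its record. At most $d$ triples are touched. Filling in an untouched record does not change the value of $C$. Hence, for a uniform triple $a$,

$$\mu_0(C)-\mu_1(C)\le\mathbb E\big[\mathbf 1_{a\text{ touched}}\;\rho_a(C)\big].$$

Extend $a$ to a uniform set $e\supseteq a$ of $T$ columns. Call $(a,e)$ *good* if $a$ is touched, $e\cap S=\emptyset$, and $e\setminus a$ contains no touched triple. We use three facts.

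- Given a touched $a$ with $\rho_a(C)>0$, the pair fails to be good with probability at most $|S|T/m+d(T/m)^3$. This is at most $1/2$ for large $m$.
- For a good pair, $\rho_a(C)\le\rho_e(C)$, because $C$ has only negative literals in the columns of $e$.
- For fixed $e$, any two triples that form good pairs with $e$ intersect. So such triples are at most a fraction $9/T$ of the triples in $e$.

Together they give

$$\mu_0(C)-\mu_1(C)\le2\,\mathbb E\big[\mathbf 1_{(a,e)\text{ good}}\;\rho_e(C)\big]\le\frac{18}{T}\,\pi(C).\qquad∎$$

Let $g^*$ be the disjunction of $k+1$ copies of $g$ on disjoint variables, and let $z_1,\dots,z_N$ be all its variables. Replace each $z_i$ by the inner product modulo 2 of two new strings $\alpha_i,\beta_i\in\{0,1\}^b$. Call the resulting function $F_m(\alpha,\beta)$. The value of $b$ comes from the Junta Theorem of Göös, Lovett, Meka, Watson and Zuckerman.

**Theorem 4 ([9])** *There are a constant $\zeta>0$ and a choice of $b=\Theta(\log N)$ with the following property. For a rectangle $R$ and $z\in\{0,1\}^N$, let $p_R(z)$ be the probability that a uniform pair $(\alpha,\beta)$ with inner products $z$ lies in $R$. For every $R$ and $d$ there is a nonnegative linear combination $\Phi_R$ of terms of length at most $d$ such that, for all $z$,*

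$$|p_R(z)-\Phi_R(z)|\le2^{-\zeta b}\,\Phi_R(z)+2^{-\zeta db}.$$

Here $b=\Theta(\log m)$ for fixed $k$. A term of $g$ of length $w$ becomes a disjunction of at most $2^{2bw}$ mutually exclusive terms. So $F_m$ is a Sat-$(k+1)$-DNF with $2^{O(m\log^2m)}$ terms on $m^{O(1)}$ variables.

**Lemma 6** *For fixed $k$, every $k$-cover of $F_m$ has $2^{\Omega(m^2\log^2m)}$ rectangles.*

*Proof.* Apply Lemma 5 with $T=38(k+1)^2$. Then $db=\Theta(m^2\log^2m)$. Suppose that a $k$-cover has at most $2^{\zeta db/2}$ rectangles, and let $\Phi=\sum_R\Phi_R$.

The sum $\sum_Rp_R(z)$ is 0 when $g^*(z)=0$, and lies in $[1,k]$ when $g^*(z)=1$. By Theorem 4, $\Phi$ differs from this sum by at most $\xi$ at every point, where $\xi\to0$ as $m\to\infty$.

Let $\mu'=\mu_1+\tau$. Write a term of length at most $d$ as $C_1\wedge\dots\wedge C_{k+1}$, with $C_i$ on the $i$-th copy. Put $a_i=\mu_0(C_i)$ and $a'_i=\mu'(C_i)$. By Lemma 5, $a'_i\ge a_i$. Expanding the product of the sums $a_i+(a'_i-a_i)$ gives

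$$\prod_ia'_i\ \ge\ \prod_ia_i+\sum_i(a'_i-a_i)\prod_{j\ne i}a_j\ \ge\ \sum_i\mu_1(C_i)\prod_{j\ne i}a_j-k\prod_ia_i .$$

Let $\nu_i$ be the product distribution with $\mu_1$ on the $i$-th copy and $\mu_0$ on the others. Since $\Phi$ has nonnegative coefficients,

$$\int\Phi\,d\mu'^{\,\otimes(k+1)}\ \ge\ \sum_{i=1}^{k+1}\int\Phi\,d\nu_i-k\int\Phi\,d\mu_0^{\otimes(k+1)}\ \ge\ (k+1)(1-\xi)-k\xi .$$

The left side is at most $(1+19/T)^{k+1}(k+\xi)\le(k+\xi)\exp\frac1{2(k+1)}$. But $k\exp\frac1{2(k+1)}<k+1$. This is a contradiction for large $m$. ∎

Now let $h$ be a decoding on $n$ variables. Suppose that the image of every Sat-$(k+1)$-DNF with at most $n$ terms has a $k$-ambiguous automaton with at most $r$ states. For the bound we want, we may assume $r\le n^{\log n}$.

Karchmer, Newman, Saks and Wigderson [13] proved that a function with a $k$-cover of size $r$ has deterministic communication complexity $O(k^2\log^2(r+1))$. The result applies to our infinite matrices, since they have finitely many distinct rows and columns. So the images of the literals have communication complexity $O(\log^4n)$, and Theorem 3 gives $t=\Omega(n/\log^{12}n)$.

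Choose $m=\Theta(\log n/(\log\log n)^2)$ so that $F_m$ has at most $n$ terms. It has fewer than $t$ variables, so we can place it on $I\cup J$. The automaton for its image, restricted to the words $u_\alpha v_\beta$, gives a $k$-cover of $F_m$ with at most $r$ rectangles. By Lemma 6, $\log r=\Omega(\log^2n/(\log\log n)^2)$. So the reduction of [6] cannot save even one unit of ambiguity.

**Theorem 5** *For every $k\ge1$ there is $\eta>0$ such that the following holds for all sufficiently large $n$. For every decoding $h$ on $n$ variables, there is a Sat-$(k+1)$-DNF $\varphi$ with at most $n$ terms such that every $k$-ambiguous automaton for $\varphi^h$ has at least $n^{\eta\log n/(\log\log n)^2}$ states.*

## 7 Two-way automata and decision trees

In [6], both decision trees and reversal-bounded 2DFA are reduced to unambiguous automata. We determine how many reversals are needed to reduce the first class to the second.

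We begin with an upper bound for the identity encoding. Consider a tree with at most $n$ leaves on $n$ variables, and put $\ell=\lceil\log n\rceil$. The automaton keeps a connected piece of the tree that contains the leaf reached by the input. At first this piece is the whole tree.

A piece with $s$ nodes has a set of at most $\ell$ nodes whose removal leaves components of at most $s/\ell$ nodes. To find it, repeatedly choose a lowest node whose remaining subtree has more than $s/\ell$ nodes, and detach that subtree.

Whether the input reaches a given node is a conjunction of literals. With a position counter and $3\ell$ bits, one pass tests this for all chosen nodes and their children. The outcomes identify either the leaf or the component that contains it. There are $O(\log n/\log\log n)$ passes, and the possible pieces at each stage are disjoint. So the automaton has $n^{O(1)}$ states.

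For the lower bound we use pointer chasing [15]. Two players hold maps $f_1,f_2:[D]\to[D]$. Starting from 1, the maps are applied alternately, $f_1$ first, for $j$ steps in all. The output is the parity of the result. Mao, Yang and Zhang [14] proved that a deterministic protocol with $j-1$ rounds, in which the holder of $f_1$ speaks first, needs $\Omega(D/j)$ bits. When $D$ is a power of two, this function has $D\log D$ variables on each side and a decision tree with at most $D^j$ leaves.

Let $h$ be a decoding on $n$ variables. Suppose that the image of every tree with at most $n$ leaves has a $k$-reversal-bounded 2DFA with at most $r$ states. Here $k$ may depend on $n$.

On input $uv$, the head crosses the boundary between $u$ and $v$ at most $k+1$ times. The players send the state at each crossing, and finally the answer. This protocol starts with the holder of $u$, has at most $k+2$ rounds, and uses at most

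$$\kappa=(k+2)\lceil\log(r+2)\rceil$$

bits.

Let $j=k+3$, and let $D$ be the largest power of two with $D^j\le n$. Suppose that $\kappa\le n^{1/7}$. For large $n$, Theorem 3 then gives $t\ge\sqrt n\ge D\log D$. If $D\geq2$, we place pointer chasing on $I\cup J$ and obtain $\kappa=\Omega(D/j)$. If $D=1$, this bound is trivial. Since $D>n^{1/j}/2$, in all cases

$$\kappa=\Omega\big(\min\{n^{1/7},\ n^{1/j}/j\}\big).$$

The two bounds combine as follows.

**Theorem 6** *Let $n$ be sufficiently large and let $h$ be a decoding on $n$ variables. If the image of every decision tree with at most $n$ leaves has a $k$-reversal-bounded 2DFA with at most $r$ states, then*

$$\log(r+2)=\Omega\big(n^{1/(k+7)}/(k+3)^2\big),$$

*with a constant independent of $k$. In particular, $r=n^{\Omega(\log n)}$ whenever $k\le\log n/(5\log\log n)$. Under the identity encoding, $O(\log n/\log\log n)$ reversals and $n^{O(1)}$ states suffice.*
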